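# When Does a One-Bit Consensus Settle? A Sharp Threshold and a Hadamard–Gaussian Separation in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In pFed1BS (Cheng et al. 2025), $K$ clients send the signs of an $m$-dimensional sketch of their $n$-dimensional models. The server returns the majority vote, and a regularizer pulls each model toward it. We ask whether this vote ever stops changing. For worst-case losses with condition number $\kappa$, we determine the critical value up to an absolute constant:
$$\kappa-1\asymp \frac{1}{\sqrt K\,\log(2m/K)}\qquad(3\le K\le m).$$
Below it, every run settles. Above it, the consensus can cycle forever, for every admissible step size and any number of local steps. Random compression removes this obstruction. Given enough local steps, a Gaussian sketch with $m\le n/(\kappa^3K\,\mathrm{polylog})$ makes every run settle with high probability, for arbitrary smooth strongly convex losses. The Hadamard sketch used in pFed1BS lacks this property. For five fixed quadratics with $\kappa=9$ and $n^{3/4}\ll m\le n/2$, it admits no self-consistent consensus, with probability tending to one. A second Hadamard layer restores the guarantee for quadratics.

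## 1 Introduction

Personalized federated learning trains one model per client and couples the models through a shared object. In pFed1BS this object is a vector of $m$ bits, the majority vote of the clients' one-bit sketches. Clients are penalized for disagreeing with it, so each vote influences the next.

This feedback is not a descent method. The penalty depends on the magnitudes of the sketches, while the server sees only their signs. Cheng et al. (2025) bound the mismatch by a constant per round and obtain convergence to a stationary neighborhood. Their result says nothing about the consensus vector itself. It also uses the sketch only through its norm, so it cannot distinguish Hadamard sketches from Gaussian ones. We therefore ask: *when does the one-bit consensus stop changing, and does the choice of sketch matter?*

Table 1 summarizes the answer. Throughout,
$$\theta=\frac1{\sqrt{K'}\,\log_2(2m/K')},\qquad K'=\min\{K,m\}.$$

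| Result | Sketch | Losses | Regime | Consensus |
|---|---|---|---|---|
| Theorem 1(a) | orthonormal rows | arbitrary | $\kappa-1\le\theta/16$ | settles |
| Theorem 1(b) | orthonormal rows | worst-case quadratics | $\frac{\kappa-1}{\kappa+1}\ge24\theta$ | cycles |
| Theorem 2(a) | Gaussian | arbitrary | $n\ge\kappa^3Km\,\mathrm{polylog}$ | settles |
| Theorem 2(b) | two Hadamard layers | arbitrary quadratics | $n\ge\kappa^3Km\,\mathrm{polylog}$ | settles |
| Theorem 3 | one Hadamard layer | five fixed quadratics | $n^{3/4}\ll m\le n/2$ | no equilibrium |

*Table 1: Behavior of the consensus for smooth strongly convex losses.*

### Main Contributions

- We determine the largest condition number that guarantees settling, up to a constant factor and jointly in $m$ and $K$. The algorithm is unmodified, and the threshold does not depend on its hyperparameters.
- We prove that Gaussian compression stabilizes the vote at any condition number, with no assumption of similarity between clients.
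- We separate the Hadamard sketch from the Gaussian sketch on losses chosen before the sketch is drawn. For quadratics, we give a repair that still costs $O(n\log n)$.

### Related Works

**Personalized and Sign-Based Federated Learning.** The closest work is Cheng et al. (2025), whose regularizer is a one-bit counterpart of those in pFedMe (Dinh et al. 2020) and Ditto (Li et al. 2021). Majority votes over gradient signs (Bernstein et al. 2018) can be biased, as in the recent example of Jiang, Li, and Zhang (2026). There the vote is a search direction. Here it is a state that should become constant.

**Threshold Networks.** Symmetric threshold networks have energy functions (Goles and Olivos 1980; Hopfield 1982). Asymmetric ones can have long cycles (Kumar et al. 2026), and the convergence criteria we know for them are of diagonal-dominance type (e.g., Xu, Hu, and Kwong 1996). For weights $I+E$, such criteria cover all $E$ with $\|E\|\lesssim m^{-1/2}$. Our method reaches the optimal order $1/\log m$ (Corollary 1).

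**Variational Inequalities.** Lemma 2 adapts the dyadic argument of Rademacher and Menshov, in the square-variation form of Lewko and Lewko (2012). Hilbert-type matrices are the classical witnesses that its logarithm is necessary. Our contribution is to use this inequality in place of a Lyapunov function, and to realize the extremal matrix by voting among convex clients.

**Structured Projections.** Repeating a randomized Hadamard transform is a standard way to imitate a random rotation (Andoni et al. 2015). Ben-Basat et al. (2026) prove guarantees for it in quantization, where one layer can fail on sparse inputs. Our counterexample has perfectly flat minimizers, and its obstruction comes from curvature.

## 2 The Method Under Study

### Optimization Framework

Let $\ell_k(w)=f_k(w)+\frac\mu2\|w\|^2$ be the regularized loss of client $k$. Given a fixed sketch $\Phi\in\mathbb R^{m\times n}$, a consensus $v$, and $\lambda,\gamma>0$, the client objective is
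$$F_k(w;v)=\ell_k(w)+\frac\lambda\gamma\sum_{i=1}^m\log\cosh\big(\gamma(\Phi w)_i\big)-\lambda\langle v,\Phi w\rangle .$$
Its minimizer is $w_k^\star(v)$. We set $\operatorname{sign}(0)=1$ and write $d_H$ for Hamming distance. The letters $C,c$ denote positive absolute constants.

### Algorithm

Start from $v^0=0$ and models $w_k^0$. In round $t$, client $k$ obtains $w_k^{t+1}$ from $w_k^t$ by $R$ steps of
$$w\leftarrow w-\eta\big[\nabla\ell_k(w)+\lambda\Phi^\top(\tanh(\gamma\Phi w)-v^t)\big].\tag{1}$$
The server then uses weights $p_k>0$ to compute
$$v^{t+1}=\operatorname{sign}\Big(\sum_kp_k\operatorname{sign}(\Phi w_k^{t+1})\Big).$$
We write $w_k(s)$ for the model after $s$ steps in total, and $v(s)=v^{\lfloor s/R\rfloor}$.

A *flip* is a pair $(i,t)$ with $t\ge1$ and $v_i^{t+1}\ne v_i^t$. A run *settles* if it has finitely many flips. A vector $v$ is an *equilibrium* if $v=\operatorname{sign}(\sum_kp_kz_k)$ for some sign vectors $z_k$ with $z_{k,i}(\Phi w_k^\star(v))_i\ge0$ for all $k,i$.

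### Dense and Fast Projections

A *Gaussian sketch* has independent $N(0,1/n)$ entries. For $n$ a power of two, let $H$ be the normalized Walsh–Hadamard matrix. Let $S$ select $m$ distinct rows uniformly at random, and let $D,D_1,D_2$ be independent diagonal matrices of random signs. The *one-layer* sketch is $SHD$, and the *two-layer* sketch is $SHD_2HD_1$.

Cheng et al. use $\sqrt{n/m}\,SHD$. Dropping the scalar is equivalent to multiplying both $\lambda$ and $\gamma$ by $\sqrt{n/m}$.

## 3 Theoretical Analysis

### Assumptions and Preliminaries

**Assumption 1 (Curvature).** Each $\ell_k$ is $C^2$, with $I\preceq\nabla^2\ell_k\preceq\kappa I$.

The lower bound $1$ is a normalization, since dividing $F_k$ by a constant only rescales $\lambda$ and $\eta$.

**Assumption 2 (Noiseless Rounds).** All clients participate, gradients are exact, and $0<\eta\le1/L_F$, where $L_F=\kappa+\lambda\gamma\|\Phi\|^2$.

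Both assumptions hold throughout. The lemmas and theorems are proved in the Appendix.

**Lemma 1 (Contraction).** Step (1) is a contraction with factor $\rho=1-\eta$, and $\|w_k^\star(v)-w_k^\star(v')\|\le\lambda\|\Phi\|\|v-v'\|$. If a run settles at $v$, then $v$ is an equilibrium and $w_k^t\to w_k^\star(v)$ geometrically.

For a finite real sequence $x$, let $J(x)$ be the largest number of intervals $[r,s]$, with disjoint interiors, such that $|x(s)-x(r)|\ge1$. We call these intervals *jumps*.

**Lemma 2 (Jump Counting).** Let $a(s)\in\mathbb R^m$ for $s_0\le s\le s_1$, let $\omega$ be nondecreasing, and let $0\le\varepsilon\le\theta/16$. Suppose that
$$\|a(s)-a(r)\|^2\le\varepsilon^2\min\{\omega(s)-\omega(r),\,m\}\qquad(r\le s).$$
Then $\sum_iJ(a_i)\le(\omega(s_1)-\omega(s_0))/(32K)$.

**Lemma 3 (Flips Require Jumps).** Let $\Phi\Phi^\top=I$ and $p_k=1/K$. Put $\bar\kappa=(1+\kappa)/2$ and
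$$a_k(s)=\Phi\big(\bar\kappa w_k(s)-\nabla\ell_k(w_k(s))\big)/\lambda .$$
For $1\le t_0\le t_1$, the sequence $v_i^{t_0},\dots,v_i^{t_1}$ changes sign at most $\frac32K+\sum_kJ(a_{k,i}/2)$ times, where jumps are counted on $[t_0R,t_1R]$.

Lemma 3 says that flips require jumps. Lemma 2 will show that each flip pays for only a fraction of a jump. The next lemma supplies the matching obstruction.

**Lemma 4 (Rotating Front).** Let $V^{(0)}=\mathbf 1\in\mathbb R^{2N}$, indexed from $0$, and obtain $V^{(p+1)}$ from $V^{(p)}$ by negating entry $p\bmod 2N$. There are a number $\Lambda>\frac1\pi\ln(2N+1)$ and an orthogonal matrix $T$, with $T_{jl}=0$ for even $j-l$, such that
$$V^{(p)}_j(TV^{(p)})_j\ \begin{cases}=-\Lambda,&j\equiv p\pmod{2N},\\ \ge1-\Lambda,&\text{otherwise.}\end{cases}$$

For large $\kappa$ we use the *sketched response* $Y_k(u)=\Phi(\nabla\ell_k)^{-1}(\Phi^\top u)$.

**Lemma 5 (Settling Criterion).** Let $\frac12I\preceq\Phi\Phi^\top\preceq2I$ and $\delta=\theta/(128\kappa^{3/2})$. Suppose that on the ball $\|u\|\le2\lambda\sqrt m$ there are scalars $h_k(u)\in[\frac1{2\kappa},2]$ and $\delta$-Lipschitz maps $E_k$ with
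$$\|Y_k(u)-h_k(u)u-E_k(u)\|\le\lambda/(8\kappa).$$
Then every run settles, for all weights and initial models, provided that
$$\eta R\ge\ln\big(34\kappa\sqrt m\,(1+2\lambda\gamma)\big).\tag{2}$$

### Main Convergence Results

**Theorem 1 (Sharp Threshold).** Fix any $\Phi$ with $\Phi\Phi^\top=I$, equal weights, any $\lambda,\gamma>0$, any admissible $\eta$, and any $R\ge1$.

(a) If $\kappa-1\le\theta/16$, every run settles. It has at most $2m(K+t_0)$ flips, where
$$t_0=1+\Big\lceil\frac{\ln(1+\Delta/\lambda)}{\eta R}\Big\rceil,\qquad\Delta=\max_k\|w_k^1-w_k^\star(v^1)\|.$$

(b) If $K\ge3$, $m\ge4$ and $\frac{\kappa-1}{\kappa+1}\ge24\theta$, there are quadratic losses for which the run from $w_k^0=0$ flips at least half of the bits infinitely often.

**Remark 1.** Suppose the $f_k$ are $C^2$ and $L$-smooth, possibly nonconvex, and $\mu>L$. Then we may take $\frac{\kappa-1}{\kappa+1}=L/\mu$. Settling is therefore guaranteed for $L/\mu\le\theta/33$ and can fail for $L/\mu\ge24\theta$.

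The losses in Theorem 1(b) depend on $\Phi$. In the next two theorems they are fixed before $\Phi$ is drawn.

**Theorem 2 (Compression Stabilizes the Vote).** Fix the losses, $\lambda>0$ and $\zeta\in(0,1)$. Suppose one of the following holds.

(a) $\Phi$ is Gaussian and $n\ge C\kappa^3\theta^{-2}\big(m\ln(2\kappa m)+\ln(K/\zeta)\big)$.

(b) $\Phi=SHD_2HD_1$, the losses are quadratic, and $n\ge C\kappa^3\theta^{-2}m\ln^2(2nK/\zeta)$.

Then, with probability at least $1-\zeta$, every run satisfying (2) settles, simultaneously for all weights and initial models. In particular, an equilibrium exists.

**Theorem 3 (One Hadamard Layer Has No Equilibrium).** Let $K=5$, with equal weights and $\lambda\gamma\ge1$. Let $n\to\infty$ through powers of two, with $m\le n/2$ and $m/n^{3/4}\to\infty$. There are deterministic quadratic losses, with diagonal Hessians and $\kappa=9$, such that for $\Phi=SHD$ the following hold with probability tending to one:

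- No equilibrium exists.
- For every admissible $\eta$, every $R$ and all initial models, at least $cm^4/n^3$ bits flip infinitely often.

**Remark 2.** For $n^{3/4}\ll m\le cn/\ln^4n$, Theorems 2 and 3 apply to the same five losses and give opposite conclusions. The reason is that $D$ commutes with a diagonal Hessian, so one layer does not randomize the coupling between bits. At a fixed ratio such as $m/n=0.1$, a positive fraction of the bits never settle.

## 4 Examples

We report no experiments. Two exact examples illustrate the mechanism.

**A Small Cycle.** Take $K=3$ and $m=8$. The construction for Theorem 1(b), with $q=1$, $N=2$, $\Lambda=\sqrt2$ and $\epsilon=3/4$, has $\kappa=7$. The bits form four equal pairs, which repeat the eight-state cycle
$$({+}{+}{+}{+})\to({-}{+}{+}{+})\to({-}{-}{+}{+})\to\cdots\to({+}{+}{+}{-})\to({+}{+}{+}{+}).$$

**Threshold Networks.** Removing the clients leaves a statement about asymmetric Hopfield dynamics.

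**Corollary 1.** Consider $v^{t+1}=\operatorname{sign}(v^t+Ev^t+b)$ on $\{\pm1\}^m$, with $m\ge2$. If $\|E\|\le1/(32\log_2 2m)$, every orbit reaches a fixed point. For some $E$ with $\|E\|\le\pi/\ln m$ and $b=0$, there is a nonconstant periodic orbit.

*Proof.* Consecutive flips of a bit give a jump in the corresponding entry of $Ev^t+b$. Apply Lemma 2 with $K=1$, $\varepsilon=2\|E\|$, and $\omega$ the running flip count. The number $\nu$ of flips up to any time then satisfies $\nu\le m+\nu/32$.

For the converse, apply Lemma 4 with $N=\lfloor m/2\rfloor$. Take $E=\epsilon T$, padded with zeros, where $\epsilon$ is slightly above $1/\Lambda$. Then $V^{(p)}$ maps to $V^{(p+1)}$. ∎

## 5 Conclusion

In the worst case, the consensus of pFed1BS is guaranteed to settle only for nearly isotropic losses, and we have determined how nearly. A sufficiently compressive Gaussian sketch supplies the missing isotropy, while a single Hadamard layer does not.

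Our analysis does not cover gradient noise, client sampling, or nonconvex $\ell_k$. Theorem 2 needs many local steps, and we do not claim that its dependence on $\kappa$ and $K$ is optimal. The constant in Theorem 3 is very small, so that theorem does not contradict the experiments of Cheng et al.

## Appendix

Part A states the cited inequalities. Part B proves the lemmas (B.1) and the three theorems (B.2–B.4).

### A. Cited Inequalities

These are used only for Theorem 2.

**Hanson–Wright** (Rudelson and Vershynin 2013). Let $\xi\in\mathbb R^n$ have independent standard Gaussian or Rademacher entries, and let $B$ be symmetric with $\|B\|\le1$. For $0<t\le1$,
$$\Pr(|\xi^\top B\xi-\operatorname{tr}B|>tn)\le2e^{-ct^2n}.$$
If $\Gamma$ has at most $m$ rows and independent $N(0,1/n)$ entries, a $\frac14$-net of size $9^m$ then gives
$$\Pr\big(\|\Gamma B\Gamma^\top-\tfrac{\operatorname{tr}B}{n}I\|>t\big)\le e^{Cm-ct^2n}.\tag{3}$$

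**Decoupling** (de la Peña and Montgomery-Smith 1995). For independent Rademacher vectors $\xi,\xi'$ and fixed matrices $Z_{xy}$,
$$\Pr\Big(\Big\|\sum_{x\ne y}\xi_x\xi_yZ_{xy}\Big\|>t\Big)\le C\Pr\Big(\Big\|\sum_{x\ne y}\xi_x\xi'_yZ_{xy}\Big\|>t/C\Big).$$

**Matrix Rademacher series** (Tropp 2012). For fixed $m\times m$ matrices $Z_x$,
$$\Pr\Big(\Big\|\sum_x\xi_xZ_x\Big\|>t\Big)\le2me^{-t^2/(2\sigma^2)},\qquad\sigma^2=\max\Big\{\Big\|\sum_xZ_xZ_x^\top\Big\|,\Big\|\sum_xZ_x^\top Z_x\Big\|\Big\}.$$

### B. Theoretical Analysis and Proofs

#### B.1. Supporting Lemmas and Proofs

**Proof of Lemma 1.** We have $I\preceq\nabla^2F_k\preceq L_FI$, and changing $v$ to $v'$ shifts the gradient by $\lambda\Phi^\top(v-v')$. This gives both bounds and the geometric convergence. In a run that settles, any tuple of votes occurring infinitely often witnesses the equilibrium. ∎

**Proof of Lemma 2.** If $\varepsilon^2m<1$, there are no jumps. So assume $\varepsilon^2m\ge1$, which forces $K<m$. Normalize $\omega(s_0)=0$, and put $\Omega=\varepsilon^2\omega(s_1)$ and $U=\lfloor16\Omega\rfloor$.

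For $u=0,\dots,U$, let $b(u)$ be the value of $a$ at the first time when $16\varepsilon^2\omega\ge u$. Then $a(s)$ is within $\frac14$ of $b(\lfloor16\varepsilon^2\omega(s)\rfloor)$. The jumps of $a_i$ therefore give $J(a_i)$ intervals in $[0,U]$, with disjoint interiors, across which $b_i$ changes by at least $\frac12$.

Let $Q_j$ be the sum of the squared norms of the increments of $b$ over the dyadic intervals of length $2^j$ contained in $[0,U]$. Telescoping $\omega$ gives $Q_j\le\Omega$. Counting the intervals gives $Q_j\le2^{-j}U\varepsilon^2m$. Hence
$$Q_j\le\Omega\min\{1,\,2^{4-j}\varepsilon^2m\}.$$

Every integer interval splits into dyadic intervals, with at most two of each length. For fixed $i$, different jumps use different dyadic intervals. The triangle inequality in $\ell_2$, indexed by all jumps of all coordinates, gives
$$\frac12\Big(\sum_iJ(a_i)\Big)^{1/2}\le\sum_{j\ge0}\sqrt{2Q_j}\le\sqrt{2\Omega}\,\big(9+\log_2(\varepsilon^2m)\big).$$
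In the last step, at most $5+\log_2(\varepsilon^2m)$ indices satisfy $2^j<16\varepsilon^2m$, and the remaining geometric series sums to less than $4$.

Since $\varepsilon^2m\le2^{-8}m/K$, the last bracket is at most $\log_2(2m/K)$. Thus
$$\sum_iJ(a_i)\le8\varepsilon^2\omega(s_1)\log_2^2(2m/K)\le\frac{\omega(s_1)}{32K}.\qquad∎$$

**Proof of Lemma 3.** Fix $i$ and drop it from the notation. Put $y_k=(\Phi w_k)_i$ and $z_k=\operatorname{sign}y_k$. By (1),
$$y_k(s+1)=G(y_k(s))+\eta\lambda\big(v(s)+a_k(s)\big),\qquad G(x)=(1-\eta\bar\kappa)x-\eta\lambda\tanh\gamma x.$$
The function $G$ is odd and nondecreasing. So if $z_k(s)=v(s)$ and $v(s)a_k(s)>-1$, then $z_k(s+1)=v(s)$.

Define a relay $\tau_k(s)$, as in the Preisach model of hysteresis. It is forced to $1$ when $a_k(s)\ge1$, is forced to $-1$ when $a_k(s)\le-1$, and otherwise keeps its value. Initialize it to its first forced value, or to $1$ if there is none. Then $\tau_ka_k>-1$ always, and $\tau_k$ switches at most $J(a_k/2)$ times.

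At every step,
$$\big(\tau_k(s)+v(s)\big)\big(z_k(s+1)-z_k(s)\big)\ge0.$$
This is trivial if $\tau_k=-v$, and follows from the first paragraph if $\tau_k=v$. Telescoping on the intervals where $\tau_k$ is constant gives
$$-\sum_sv(s)\big(z_k(s+1)-z_k(s)\big)\le2+2J(a_k/2).$$

Let $Z=\sum_kz_k$ for odd $K$, and $Z=1+\sum_kz_k$ for even $K$. At communication times, $1\le vZ\le K+1$. Each flip therefore contributes at least $2$ to the left side of the identity
$$\sum_{s=t_0R+1}^{t_1R}\big(v(s)-v(s-1)\big)Z(s)=\big[vZ\big]_{t_0R}^{t_1R}-\sum_{s=t_0R}^{t_1R-1}v(s)\big(Z(s+1)-Z(s)\big).$$
The right side is at most $3K+2\sum_kJ(a_k/2)$. ∎

**Proof of Lemma 4.** The vectors $\big((2N)^{-1/2}e^{\mathrm i\pi rj/(2N)}\big)_j$, for odd $r$ with $|r|<2N$, form an orthonormal basis. Let $T$ multiply the $r$-th vector by $-\mathrm i\operatorname{sign}r$. This is a discrete Hilbert transform. It is unitary, and
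$$T_{jl}=\frac1N\sum_{0<r<2N,\ r\text{ odd}}\sin\frac{\pi r(j-l)}{2N}=\begin{cases}\big(N\sin\frac{\pi(j-l)}{2N}\big)^{-1},&j-l\text{ odd},\\0,&j-l\text{ even}.\end{cases}$$

For odd $r\in(0,2N)$, let $b_r=(N\sin\frac{\pi r}{2N})^{-1}$, and put $\Lambda=\sum_rb_r$. Since $b_r>2/(\pi r)$, we have $\Lambda>\frac1\pi\ln(2N+1)$ and $2b_1>1$. The symmetry $b_r=b_{2N-r}$ gives
$$(T\mathbf 1)_j=-\Lambda+2\sum_{r\le j}b_r,$$
which proves the case $p=0$. The signed shift $(x_0,\dots,x_{2N-1})\mapsto(-x_{2N-1},x_0,\dots,x_{2N-2})$ commutes with $T$ and maps $V^{(p)}$ to $V^{(p+1)}$. This proves the remaining cases. ∎

**Proof of Lemma 5.**

**(1) Dependence on the Consensus.** Put $y_k(v)=\Phi w_k^\star(v)$ and $u_k(v)=\lambda(v-\tanh\gamma y_k(v))$. Then $\|u_k(v)\|\le2\lambda\sqrt m$, and optimality gives $y_k(v)=Y_k(u_k(v))$.

Take differences between two sign vectors $v,v'$. We have $\Delta y=A\Delta u$, where $A$ is an average of Jacobians of $Y_k$. It is symmetric, with spectrum in $[\frac1{2\kappa},2]$. Monotonicity of $\tanh$ gives $\langle\Delta u,A\Delta u\rangle\le\lambda\langle\Delta v,A\Delta u\rangle$. Cauchy–Schwarz in the $A$-inner product then yields $\|\Delta u\|\le2\lambda\sqrt\kappa\|\Delta v\|$.

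Consequently, $a_k(v):=2\kappa E_k(u_k(v))/\lambda$ satisfies
$$\|a_k(v)-a_k(v')\|^2\le(\theta/16)^2\,d_H(v,v').\tag{4}$$

**(2) Local Error.** By Lemma 1, $d_t=\|w_k^{t+1}-w_k^\star(v^t)\|$ satisfies $d_t\le\rho^R(d_{t-1}+2\lambda\sqrt{2m})$. Hence $\limsup d_t\le2\lambda\sqrt{2m}/(e^{\eta R}-1)$. By (2), for all $k$ and all sufficiently large $t$,
$$(1+2\lambda\gamma)\|\Phi w_k^{t+1}-y_k(v^t)\|\le\lambda/(8\kappa).$$

Fix such a $t$. Write $u=u_k(v^t)$, $h=h_k(u)$, and $\phi(x)=x+\lambda h\tanh\gamma x$. The map $\phi$ preserves signs and is $(1+2\lambda\gamma)$-Lipschitz. Also $\phi(y_k(v^t))=\lambda hv^t+Y_k(u)-hu$. Therefore
$$\|\phi(\Phi w_k^{t+1})-\lambda hv^t-E_k(u)\|\le\lambda/(4\kappa).$$
Since $h\ge1/(2\kappa)$, a client that votes against $v_i^t$ must have $v_i^ta_{k,i}(v^t)\le-\frac12$.

**(3) Counting.** Consider consecutive flips of bit $i$ in such rounds $t<t'$. Their outcomes are opposite, so some client votes with the outcome both times. By Step (2), this client has $|a_{k,i}(v^t)-a_{k,i}(v^{t'})|\ge1$.

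In any finite window of late rounds, the number $\nu$ of flips is thus at most $m+\sum_{k,i}J(a_{k,i})$. By (4), Lemma 2 applies with $\omega$ the running flip count. So $\nu\le m+\nu/32$, and $\nu$ is bounded independently of the window. ∎

#### B.2. The Sharp Threshold (Theorem 1)

**Proof of (a).** Define $\bar v(s)=v(\max\{s,R\})$ for $s\in\mathbb Z$. Let $\bar w_k$ follow (1), driven by $\bar v$, with $\bar w_k(s)=w_k^\star(v^1)$ for $s\le R$. Define $\bar a_k$ from $\bar w_k$ as in Lemma 3.

The map from $w_k$ to $a_k$ is $\frac{\kappa-1}{2\lambda}$-Lipschitz, and $\|w_k(s)-\bar w_k(s)\|\le\rho^{s-R}\Delta$ for $s\ge R$. Hence $\|a_k(s)-\bar a_k(s)\|\le\frac12$ for $s\ge t_0R$. On that range, $J(a_{k,i}/2)\le J(\bar a_{k,i})$.

Comparing $\bar w_k$ with its own time shift gives
$$\|\bar w_k(s)-\bar w_k(r)\|\le\lambda\sum_{j\ge0}\eta\rho^j\|\bar v(s-1-j)-\bar v(r-1-j)\|.$$
The weights $\eta\rho^j$ sum to one. Let $\nu(s)$ count the flips up to step $s$, with $\nu(s)=0$ for $s\le R$, and put
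$$\omega(s)=\sum_{j\ge0}\eta\rho^j\nu(s-1-j)\in[0,\nu(s)].$$
Since $\|v-v'\|^2=4d_H(v,v')$, Jensen's inequality gives
$$\|\bar a_k(s)-\bar a_k(r)\|^2\le(\kappa-1)^2\min\{\omega(s)-\omega(r),m\}\qquad(r\le s).$$
Lemmas 2 and 3 now show that, for every $t_1\ge t_0$,
$$\nu(t_1R)\le mt_0+\tfrac32Km+\nu(t_1R)/32.$$
Thus $\nu(t_1R)\le2m(K+t_0)$. ∎

**Proof of (b).** Each bit will have a single decisive client. This lets symmetric Hessians implement the antisymmetric matrix $T$.

**(1) Parameters.** Let $q=\max\{1,\lfloor K'/4\rfloor\}$ and $N=\lfloor m/(4q)\rfloor\ge1$. Then $K\ge4q-1$, $K'/7\le q\le K'/3$, and
$$2m/K'<\tfrac83(N+1)\le(2N+1)^2.$$
With $T,\Lambda$ from Lemma 4, it follows that
$$\frac1{\sqrt q\,\Lambda}\le\frac{2\pi\sqrt7}{\ln2}\,\theta<24\theta\le\frac{\kappa-1}{\kappa+1}.$$
Choose $\epsilon<\frac{\kappa-1}{\kappa+1}$ slightly above $1/(\sqrt q\Lambda)$, and then a small $\delta_0>0$, so that
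$$\epsilon\sqrt q\,V_j^{(p)}(TV^{(p)})_j\ \begin{cases}<-1-2\delta_0,&j\equiv p,\\>-1+2\delta_0,&j\not\equiv p.\end{cases}\tag{5}$$

We construct Hessians with spectrum in $[1-\epsilon,1+\epsilon]$. Dividing the objectives by $1-\epsilon$ restores Assumption 1. In the present scaling, Assumption 2 implies $\eta(1+\epsilon+\lambda\gamma)\le1$, and we use nothing else about the hyperparameters.

**(2) Losses.** Label $4Nq\ge m/2$ coordinates of $y=\Phi w$ by triples $(j,i,\sigma)$, where $0\le j<2N$, $1\le i\le q$ and $\sigma=\pm1$. The unlabelled coordinates will be decoupled from these, and we ignore them.

There are $2q$ *owners*, one for each index $i$ and each parity of $j$. An owner owns the coordinates $(j,i,\pm1)$ with its index and parity. For a given owner and each $j$ of its parity, define:

- $e_j$, the indicator vector of the two coordinates $(j,i,\pm1)$;
- $d_j$, the vector with entry $T_{jl}/\sqrt q$ at every coordinate $(l,i',\sigma)$.

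Let $\varsigma$ equal $\sigma$ on the labelled coordinates that this owner does not own, and $0$ elsewhere. The vectors $e_j,d_j,\varsigma$ are mutually orthogonal, and $\|e_j\|^2=\|d_j\|^2=2$. The owner's loss is
$$\ell(w)=\tfrac12\|w\|^2-\tfrac\epsilon2\sum_j\langle e_j,y\rangle\langle d_j,y\rangle-\lambda\delta_0\sum_j\langle e_j,y\rangle-M\langle\varsigma,y\rangle.$$
Its Hessian has eigenvalues in $\{1,1\pm\epsilon\}$.

Every other client has loss $\frac12\|w\|^2-M\langle\varsigma,y\rangle$ for its own sign vector $\varsigma$. Since $K\ge4q-1$, we can choose these vectors so that, at each labelled coordinate, the entries of $\varsigma$ over the $K-1$ non-owners sum to $0$ for odd $K$ and to $-1$ for even $K$.

**(3) Reduction to Two Variables.** For every client, $\Phi^\top\varsigma$ is a Hessian eigenvector with eigenvalue $1$. All forcing terms in (1) other than $M\Phi^\top\varsigma$ are bounded independently of $M$. Hence
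$$y(s)=\big(1-(1-\eta)^s\big)M\varsigma+O(1),$$
uniformly in $s$ and $M$.

For large $M$, all non-owners therefore vote according to $\varsigma$, so each bit equals its owner's vote. Since $d_j$ is supported on non-owned coordinates and is orthogonal to $\varsigma$, we may also assume that $\frac\epsilon2|\langle d_j,\tanh\gamma y(s)\rangle|\le\delta_0$ for all $s\ge1$. At $s=0$ this quantity is zero.

Inductively, the consensus at $(j,i,\sigma)$ is a value $V_j$ depending only on $j$. Indeed, the two owned coordinates obey the same recursion, and owners of equal parity differ only by a permutation of the indices $i$.

Let $x_j$ be the common value of the owned coordinates at site $j$, and put $\beta_j=\epsilon\langle d_j,y\rangle/(2\lambda)+\delta_0$. One step reads
$$x_j^+=G(x_j)+\eta\lambda(V_j+\beta_j),\qquad\beta_j^+=(1-\eta)\beta_j+\eta\big(\epsilon^2x_j/\lambda+\psi_j\big).\tag{6}$$
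Here $G(x)=(1-\eta)x-\eta\lambda\tanh\gamma x$ is odd and satisfies $G(x)\ge\eta\epsilon x$ for $x\ge0$. The input is
$$\psi_j=\epsilon\sqrt q\,(TV)_j+\delta_0-\tfrac\epsilon2\langle d_j,\tanh\gamma y\rangle\in\epsilon\sqrt q\,(TV)_j+[0,2\delta_0].$$

**(4) The Front Never Stops.** Call site $j$ *safe* if $V_jx_j\ge0$ and $V_j\beta_j>-1$. Round $0$ starts with $V=0$, $x_j=0$ and $\beta_j=\delta_0$. By (6), it ends with all $x_j,\beta_j>0$. So the consensus becomes $V^{(0)}$, and all sites are safe.

Suppose a round starts with $V=V^{(p)}$, all sites safe, and $V_jx_j>0$ at $j\equiv p$. For $j\not\equiv p$, (5) gives $V_j\psi_j>-1$. By (6), while $V=V^{(p)}$ these sites remain safe and have $V_jx_j>0$ after each step.

Now take $j\equiv p$ and drop the index. Since (6) is odd, we may assume $V_j=1$. By (5), $\psi$ stays below a constant smaller than $-1$. If the consensus never changed, the owner would converge by Lemma 1, and its limit would satisfy
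$$(1-\epsilon^2)x+\lambda\tanh\gamma x=\lambda(1+\psi)<0.$$
Its vote would then become negative, a contradiction. So the consensus eventually becomes $V^{(p+1)}$.

It remains to check that the flipped site is safe. Until the flip, the property "$x>0$ or $\beta<0$" is preserved:

- If $x\le0$ and $\beta<0$, then $\beta^+<0$.
- If $x>0\ge x^+$, then (6) gives $0<\epsilon x/\lambda<-\beta$. Hence $\beta^+\le(1-\eta-\eta\epsilon)\beta+\eta\psi<0$.

At the flip we have $x\le0$, hence $\beta<0$, and the site is safe for its new sign. The induction continues, so the run visits $V^{(p)}$ for every $p$. ∎

#### B.3. Stabilization by Compression (Theorem 2)

In both cases we verify the hypotheses of Lemma 5.

**Proof of (a).** Fix a client and put $Y=Y_k-Y_k(0)$. For $u\ne0$, define
$$h(u)=\langle u,Y(u)\rangle/\|u\|^2,\qquad E(u)=Y(u)-h(u)u.$$
Set $h(0)=1$ and $E(0)=0$. With $e=u/\|u\|$ and $P=I-ee^\top$, differentiation gives
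$$E'(u)=P\big(Y'(u)-h(u)I\big)-eE(u)^\top/\|u\|.\tag{7}$$

By (3), the event $\mathcal E=\{\frac12I\preceq\Phi\Phi^\top\preceq2I\}$ fails with probability at most $e^{Cm-cn}$. On $\mathcal E$, both $h$ and the spectrum of $Y'$ lie in $[\frac1{2\kappa},2]$. By (7), $E$ is then $4$-Lipschitz.

**(1) The Jacobian at a Given Point.** Fix $u\ne0$, without conditioning on $\mathcal E$. The vector $z=\sqrt n\,\Phi^\top e$ is standard Gaussian. Let $\Gamma$ be $P\Phi$ written in an orthonormal basis of $e^\perp$. It has independent $N(0,1/n)$ entries and is independent of $z$. Define
$$X(z)=\frac{\sqrt n}{\|u\|}\Big[(\nabla\ell_k)^{-1}\Big(\frac{\|u\|z}{\sqrt n}\Big)-(\nabla\ell_k)^{-1}(0)\Big],\qquad B=X'(z).$$
Then $0\preceq B\preceq I$, $\|X\|\le\|z\|$, $Y'(u)=\Phi B\Phi^\top$, and $h(u)=\langle z,X\rangle/n$. Put $W=\langle z,X\rangle-\operatorname{tr}B$. Equation (7) gives
$$\|E'(u)\|\le\Big\|\Gamma B\Gamma^\top-\frac{\operatorname{tr}B}nI\Big\|+\frac{\|\Gamma Bz\|}{\sqrt n}+\frac{\|\Gamma X\|}{\sqrt n}+\frac{|W|}n.$$

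We have $\|z\|^2\le2n$ except with probability $2e^{-cn}$. Conditionally on such a $z$, the first term is controlled by (3). The next two are norms of isotropic Gaussian vectors in dimension $m-1$, with coordinate variance at most $2/n$. Each exceeds $t$ with probability at most $2^{m/2}e^{-t^2n/8}$.

For the last term we use a Gaussian change of variables, as in Ramer (1974) and Üstünel and Zakai (2000). For $|\tau|\le\frac12$, the map $z\mapsto z-\tau X(z)$ is injective with positive Jacobian determinant. Hence
$$\mathbb E\big[\det(I-\tau B)\,e^{\tau\langle z,X\rangle-\tau^2\|X\|^2/2}\big]\le1.$$
Since $\ln\det(I-\tau B)\ge-\tau\operatorname{tr}B-\tau^2n$, we obtain
$$\mathbb E\big[e^{\tau W};\ \|z\|^2\le2n\big]\le e^{2\tau^2n}.$$
For $t\le1$, taking $\tau=\pm t/4$ gives $\Pr(|W|>tn,\ \|z\|^2\le2n)\le2e^{-t^2n/8}$. With $t=\delta/8$, the four bounds combine to
$$\Pr\big(\|E'(u)\|>\delta/2\big)\le e^{Cm-c\delta^2n}.\tag{8}$$

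**(2) Smoothing.** Let $r=\lambda/(32\kappa)$, and let $\mathcal U$ be the set of $u$ with $0<\|u\|\le3\lambda\sqrt m$ and $\|E'(u)\|>\delta/2$. By (8), Fubini's theorem and Markov's inequality, the volume of $\mathcal U$ exceeds $\delta/8$ times that of a ball of radius $r$ with probability at most
$$\frac8\delta\,(96\kappa\sqrt m)^m\,e^{Cm-c\delta^2n}.$$
Since $\ln(1/\delta)\le C\ln(2\kappa m)$, the hypothesis on $n$ makes this at most $\zeta/(2K)$. It also gives $\Pr(\mathcal E^c)\le\zeta/2$.

Outside these events, let $\bar E(u)$ be the average of $E$ over the ball of radius $r$ about $u$. For $\|u\|\le2\lambda\sqrt m$,
$$\|\bar E'(u)\|\le\frac\delta2+4\cdot\frac\delta8=\delta,\qquad\|\bar E(u)-E(u)\|\le4r=\frac\lambda{8\kappa}.$$
After a union bound over the clients, Lemma 5 applies with $h_k=h$ and $E_k=Y_k(0)+\bar E$. ∎

**Proof of (b).** Let $B=(\nabla^2\ell_k)^{-1}$, $h=\operatorname{tr}B/n\in[1/\kappa,1]$, and $\mathcal L=\ln(2nK/\zeta)$. The response $Y_k$ is affine with linear part $\Phi B\Phi^\top$. Taking $E_k(u)=Y_k(u)-hu$, it suffices to show that, with probability at least $1-\zeta/K$,
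$$\|\Phi B\Phi^\top-hI\|\le C\mathcal L\sqrt{m/n}.\tag{9}$$
By increasing $C$, each bound below fails with probability at most any prescribed constant multiple of $\zeta/K$.

Put $U=SH$ and $M=HD_1BD_1H$, so that $\Phi B\Phi^\top=UD_2MD_2U^\top$. Hanson–Wright and a union bound give $\max_x|M_{xx}-h|\le C\sqrt{\mathcal L/n}$. Since $UU^\top=I$, the diagonal of $M$ contributes $hI$ up to this error.

Condition on $S$ and $D_1$. The off-diagonal part $M^\circ$ has norm at most $1$. By decoupling, it remains to bound $UD_2Q$, where $Q=M^\circ D'U^\top$ and $D'$ is an independent copy of $D_2$.

We have $\|Q\|\le1$. Each entry of $Q$ is a Rademacher sum with variance at most $1/n$, so Hoeffding's inequality bounds all entries by $C\sqrt{\mathcal L/n}$. Condition on such a $D'$. Let $Z_x$ be the product of column $x$ of $U$ with row $x$ of $Q$. Then $UD_2Q=\sum_x(D_2)_{xx}Z_x$, and
$$\sum_xZ_xZ_x^\top\preceq\frac{Cm\mathcal L}nI,\qquad\sum_xZ_x^\top Z_x=\frac mnQ^\top Q\preceq\frac mnI.$$
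The matrix Rademacher bound gives (9). ∎

#### B.4. Failure of One Hadamard Layer (Theorem 3)

**(1) A Frustrated Ring.** Extend $v\in\{\pm1\}^4$, indexed by $0,\dots,3$, by the rule $v_{j+4}=-v_j$. The extended sequence is periodic, and is neither constant nor alternating. So a sign change is somewhere followed by a non-change: for some $j\in\{0,\dots,3\}$, we have $v_{j-1}=-v_j$ and $v_{j+1}=v_j$. For this $j$,
$$3v_j+2(v_{j-1}-v_{j+1})=-v_j.\tag{10}$$

For $x\in\mathbb F_2^3$, put $\chi_x=(1,(-1)^{x_1},(-1)^{x_2},(-1)^{x_3})$. Up to a global sign, these are all the sign vectors of length four. For each $k\in\{0,\dots,3\}$, we can thus choose a two-element set $X_k\subset\mathbb F_2^3$ such that
$$A_k=I+\sum_{x\in X_k}\chi_x\chi_x^\top\quad\text{satisfies}\quad(A_kv)_k=3v_k+2(v_{k-1}-v_{k+1})\quad\text{for all }v.$$
Indeed, normalize both vectors to be $1$ at position $k$. Give them the required signs at the two neighboring positions, and opposite signs at the remaining one.

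Put $X_4=\emptyset$ and $A_4=I$. Every row of every $A_k$ has $\ell_1$-norm at most $9$.

**(2) Losses.** Index coordinates by $\mathbb F_2^d$, where $n=2^d\ge64$, so that $H_{ix}=n^{-1/2}(-1)^{i\cdot x}$. Let $e_1,\dots,e_d$ be the standard basis.

Let $B_k$ be diagonal, with entry $1$ at $x$ if $(x_1,x_2,x_3)\in X_k$ and entry $1/9$ otherwise. Choose distinct $s_0,\dots,s_4\in\operatorname{span}(e_4,e_5,e_6)$. For $k=0,\dots,4$, set
$$\ell_k(w)=\tfrac12(w-w_k^\circ)^\top B_k^{-1}(w-w_k^\circ),\qquad w_k^\circ(x)=\tfrac\lambda9(-1)^{s_k\cdot x}.$$

Call the cosets of $\operatorname{span}(e_1,e_2,e_3)$ *cells*. The matrix $HDB_kDH$ equals $HB_kH$, which is block diagonal over the cells. In the coordinates $HDw$, the whole algorithm therefore decouples over the cells.

Consider the $n/64$ cells whose fourth, fifth and sixth bits vanish. In each, fix a point $i_0$ and put $i_j=i_0+e_j$ for $j=1,2,3$. The restriction of $HB_kH$ to these four points is $A_k/9$.

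Suppose that $S$ selects exactly these four points of the cell. On them, the optimal sketch $y_k=\Phi w_k^\star(v)$ satisfies
$$\tfrac9\lambda\,y_k=g_k+A_k(v-\tanh\gamma y_k),\qquad g_{k,j}=n^{-1/2}\sum_xD_{xx}(-1)^{(i_j+s_k)\cdot x}.\tag{11}$$

**(3) Frustrated Cells.** For each $j$, fix signs $\sigma_{k,j}$ for the four clients $k\ne j$, with sum zero. Call the cell *frustrated* if it is sampled as above and, for all $j$,
$$\sigma_{k,j}g_{k,j}>36\quad(k\ne j),\qquad\Big|g_{j,j}-\sum_{l\ne j}(A_j)_{jl}\sigma_{j,l}\Big|<\tfrac12.\tag{12}$$

In a frustrated cell, (11) gives $\sigma_{k,j}y_{k,j}>2\lambda$ for $k\ne j$, whatever $v$ is. These four votes cancel, so client $j$ decides bit $j$.

Since $\lambda\gamma\ge1$, we also have $|\tanh\gamma y_{k,j}-\sigma_{k,j}|<\frac18$ for $k\ne j$. The off-diagonal entries in row $j$ of $A_j$ have total magnitude $4$. Hence (11) and (12) give
$$\Big|\tfrac9\lambda\,y_{j,j}+3\tanh\gamma y_{j,j}-(A_jv)_j\Big|<1.$$
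For the index $j$ in (10), it follows that $v_jy_{j,j}<0$.

Thus every $v$ is overturned in this cell, and no equilibrium exists. If the cell's four bits were eventually constant in some run, its model coordinates would converge to their optimum by contraction. The strict inequalities above would then force a flip. So every frustrated cell contains a bit that flips infinitely often.

**(4) Counting Frustrated Cells.** Conditions (12) define a fixed nonempty open box in $\mathbb R^{20}$, with standard Gaussian measure $\pi_0>0$.

For any two of the $n/64$ cells, the $40$ frequencies $i_j+s_k$ are distinct. The corresponding vector of values $g_{k,j}$ has identity covariance, and is a sum of independent centered vectors of norm $\sqrt{40/n}$. By the Lindeberg theorem it converges in law to a standard Gaussian vector. This holds along every sequence of pairs of cells, so the convergence of the box probabilities is uniform over pairs.

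The sample $S$ is independent of $D$, and both $m$ and $n-m$ tend to infinity. Put
$$P_n=\pi_0(m/n)^4(1-m/n)^4.$$
A given cell is frustrated with probability $(1+o(1))P_n$. Two given cells are both frustrated with probability $(1+o(1))P_n^2$, uniformly over pairs.

Since $nP_n\ge\pi_0m^4/(16n^3)\to\infty$, Chebyshev's inequality shows that at least $nP_n/128\ge cm^4/n^3$ cells are frustrated, with probability tending to one. ∎
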